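# The Communication Cost of Distributed Conditional Feature Screening with Many Conditional Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how weak a signal can be found by distributed conditional feature screening. Suppose that $N=nK$ Gaussian observations are stored on $K$ machines, and that $p$ features are screened by their Pearson partial correlation with the response, given $q$ conditional variables. Each machine sends one message of $b$ bits per feature. When $q/n$ stays above one and there are sufficiently many machines, we prove that the smallest squared partial correlation permitting both sure screening and false discovery rate (FDR) control is, up to constant factors,
$$\frac{\log p}{N}\Big(\frac nb\Big)^{h}.$$
Here $h\in(0,1)$ is an explicit ratio of elliptic integrals, depending on $q/n$ and on a condition number. The upper bound is attained by a balancing method with finite-sample FDR control under arbitrary dependence among the features. The lower bound holds for every one-shot protocol. Hence the accuracy of the pooled data requires of order $n$ bits per feature. In contrast, four bits per feature suffice if $q/n$ stays below one, or if a second round is allowed.

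## 1 Introduction

Large studies often record a huge number of features at many sites, and moving all the records to one place may be too expensive. A first step in analyzing such data is to discard the features that are unrelated to the response. Fan and Lv (2008) introduced screening by correlation and the sure screening property, which asks that no important feature be lost. Barut, Fan and Verhasselt (2016) added adjustment for known covariates, and Li, Li, Xia and Xu (2020) developed screening for distributed data.

Pang and Xia (2024) combined these directions. For a scalar conditional variable they proposed three one-shot methods based on partial correlation. Two of them, SAPS and JDPS, average local partial correlations. The third, ACPS, aggregates moments. They also proposed a knockoff step for FDR control, and named multiple conditional variables as a problem for further study.

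That problem contains a real obstacle. Once the number $q$ of conditional variables reaches the local sample size $n$, the local residuals vanish, so SAPS and JDPS are undefined. ACPS then sends more than $q$ numbers per feature, which exceeds the size of the raw data. It is natural to ask whether any method can compress the data in this regime, and at what cost in signal strength.

Communication lower bounds for Gaussian means and correlations were developed by Zhang et al. (2013), Braverman et al. (2016) and Dagan and Shamir (2018). Acharya et al. (2022) found the logarithmic price of one-shot protocols in sparse mean estimation, and Amiraz, Krauthgamer and Nadler (2022) gave sublinear schemes for strong signals. These results involve no unknown adjustment. With a constant number of bits per feature, they yield no obstruction beyond the pooled threshold $(\log p)/N$. The one-shot regression methods of Lee et al. (2017) and Fonseca and Nadler (2023) do adjust, but require sparse coefficients. Without sparsity, forwarding raw rows gives the threshold $(n/b)(\log p)/N$. A factor of $n/b$ separates these two bounds.

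For undistributed data, Verzelen and Gassiat (2018) showed that an unknown covariance makes dense regression harder. Kong and Valiant (2018) handled it through polynomial approximation and unbiased estimates of matrix powers. The closest result to ours is that of Lu (2026). With more covariates than observations, he showed that the minimax error of a linear functional is a power of the sample size, with an exponent given by elliptic integrals. We claim no credit for the appearance of such an exponent. Our setting differs in that the pooled sample is larger than $q$ and permits root-$N$ estimation. The entire loss comes from communication, and a lower bound must cover every possible encoding.

In this paper we close the factor $n/b$ gap, with no logarithmic loss. Our method combines Kong–Valiant-type statistics with balancing weights, in the spirit of Athey, Imbens and Wager (2018), and removes the remaining bias exactly with a few raw rows. Our lower bound uses a prior under which one machine's uncertainty about the adjustment is exactly Gaussian. This reduces the communication problem to a rational approximation problem of Zolotarev type. The use of a covariance prior with an explicit posterior has a precedent in the query lower bounds of Braverman et al. (2020).

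Section 2 describes the model and the method, and Section 3 gives its guarantees. Section 4 contains the lower bound and the main theorem. Section 5 concludes, and the Appendix contains all proofs.

## 2 Distributed Feature Screening Based on Balancing Weights

### 2.1 Model and Notations

We observe $N=nK$ independent copies of a centered vector $(Y,\mathbf X,Z)$, with response $Y$, features $\mathbf X=(X_1,\dots,X_p)^T$ and conditional variables $Z\in\mathbb R^q$. Put $\omega_j=|\rho_{Y,X_j|Z}|$ and $\mathcal M=\{j:\omega_j>0\}$, and let $\omega_{\min}=\min_{j\in\mathcal M}\omega_j$. The FDR of a selected set $\hat{\mathcal M}$ is $E\{|\hat{\mathcal M}\setminus\mathcal M|/(|\hat{\mathcal M}|\vee1)\}$.

Write $W=(Y,Z^T)^T$, $d=q+1$, $\Sigma=\operatorname{cov}(W)$ and $A=I-\Sigma$. Let $X_j=\beta_j^TW+\varepsilon_j$ be the population regression of $X_j$ on $W$. The coefficient of $Y$ satisfies
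$$|\beta_{j1}|=\omega_j\{\operatorname{var}(X_j|Z)/\operatorname{var}(Y|Z)\}^{1/2}.\tag{1}$$
Machine $k$ holds a set $\mathcal S_k$ of $n$ rows, forming the matrix $\mathcal W_k\in\mathbb R^{n\times d}$ and the columns $\mathcal X_{kj}\in\mathbb R^n$.

In a *one-shot protocol with budget $b$*, each machine sends one prefix-free binary message, computed from its own data and from public and private randomness. Its expected length must be at most $pb$ under every law in the model. The bits may be shared among features in any way.

The center computes $\hat{\mathcal M}$ from the messages, the public randomness and $W_1,\dots,W_N$. We do not charge for the $W_i$, because their size does not grow with $p$. This convention strengthens the lower bound. Our method uses only $O(bq)$ real numbers per machine from this source.

Fix $\kappa>1$, $\epsilon\in(0,1)$ and $\alpha\in(0,1/4]$. The positive constants $c,C,C_1,n_0$ depend only on these three numbers, and we assume $p\ge n\ge n_0$. For $q>n$, put
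$$\gamma=q/n,\qquad R=\sqrt\gamma,\qquad r=1-1/\kappa,$$
and define the exponent
$$h=h(\gamma,\kappa)=\int_1^{R}\frac{dt}{\sqrt{t(t-r)(\gamma-rt)}}\bigg/\int_r^{R}\frac{dt}{\sqrt{t(t-r)(\gamma-rt)}}\ \in(0,1).\tag{2}$$

### 2.2 The Screening Method

If weights satisfy $\sum_ia_iW_i=e_1$, then $\sum_ia_iX_{ij}=\beta_{j1}+\sum_ia_i\varepsilon_{ij}$ for every $j$. A machine with $n<d$ rows cannot solve these balancing equations. We let it solve them approximately in expectation, and let the center correct the rest.

#### 2.2.1 Local Weights

For $w$ in the closed upper half-plane, define
$$\phi(w)=c_*\int_r^w\frac{dt}{\sqrt{t(t-r)(1-rt/\gamma)}},\qquad \frac{\pi}{c_*}=\int_0^r\frac{dt}{\sqrt{t(r-t)(1-rt/\gamma)}},$$
where the first root is positive on $(r,\gamma/r)$. Put $D=\phi(R)$ and $D_1=\phi(1)$, so that $h=1-D_1/D$. For an integer $m\ge0$, the function $\Psi_m=\cosh(m\phi)$ extends analytically to $|w|<\gamma/r$ by Lemma 1 below. Set
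$$m=\Big\lfloor\frac{\log(n/b)}{2D}\Big\rfloor,\qquad \delta=e^{-mD_1},\qquad J=\lceil\kappa\log n\rceil .$$
Let $P$ be the Taylor polynomial of degree $J$, at zero, of
$$P_\infty(w)=\frac{1-\Psi_m(w)/\Psi_m(1)}{1-w},$$
and put $Q(w)=1-(1-w)P(w)$.

For a polynomial $F(w)=\sum_lF_lw^l$ and a set of rows $\mathcal S$, define
$$\hat F_{\mathcal S}=\sum_lF_l\operatorname*{ave}_{i_1,\dots,i_l\in\mathcal S\ \text{distinct}}(I-W_{i_1}W_{i_1}^T)\cdots(I-W_{i_l}W_{i_l}^T).$$
This U-statistic is unbiased for $F(A)$. Machine $k$ uses the vector $\mathbf a_k$ with entries
$$a_{ki}=n^{-1}W_i^T\hat P_{\mathcal S_k\setminus\{i\}}e_1,\qquad i\in\mathcal S_k.\tag{3}$$
Writing $W_iW_i^T=I-(I-W_iW_i^T)$ shows that
$$\mathcal W_k^T\mathbf a_k=e_1-\hat Q_{\mathcal S_k}e_1.\tag{4}$$

#### 2.2.2 Correction and Selection

Let $\mathcal S^*$ consist of the first $b'=\lfloor b/6\rfloor$ rows of every machine, and let $\mathcal W_*$ be the matrix of their $W_i$. Define
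$$\Delta=e_1-\frac1K\sum_k\mathcal W_k^T\mathbf a_k,\qquad \mathbf a^*=\mathcal W_*(\mathcal W_*^T\mathcal W_*)^{-1}\Delta.\tag{5}$$
If the inverse does not exist, nothing is selected. Extend $\mathbf a^*$ by zero outside $\mathcal S^*$, and let $\mathbf a\in\mathbb R^N$ have entries $a_i=a_{ki}/K+a_i^*$ for $i\in\mathcal S_k$. Then $\sum_ia_iW_i=e_1$ exactly.

Let $\operatorname{rd}(x)$ denote an independent, unbiased random rounding of $x$ to a neighboring integer. An integer $z$ is sent in $|z|+2$ bits using a unary code and a sign. Thus $\operatorname{rd}(x)$ costs $|x|+2$ bits on average. We use the step size $\varsigma=C_1\delta/\sqrt b$, with $C_1$ chosen in the proof of Proposition 1.

**Algorithm 1** (Balanced partial correlation screening).

1. Machine $k$ computes (3). For every $j$, it sends $\operatorname{rd}(\mathbf a_k^T\mathcal X_{kj}/\varsigma)$, and $\operatorname{rd}(X_{ij})$ for $i\in\mathcal S_k\cap\mathcal S^*$.
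2. The center computes (5) and
$$T_j=\frac{\varsigma}{K}\sum_k\operatorname{rd}(\mathbf a_k^T\mathcal X_{kj}/\varsigma)+\sum_{i\in\mathcal S^*}a_i^*\operatorname{rd}(X_{ij}),\qquad v^2=|\mathbf a|^2+\frac{\varsigma^2/K+|\mathbf a^*|^2}{4}.$$
3. It forms the p-values $\mathsf p_j=\min\{1,2\exp(-T_j^2/(2v^2))\}$.
4. It applies the Benjamini–Yekutieli rule: $\hat{\mathcal M}$ indexes the $l$ smallest p-values, where $l$ is the largest integer with $\mathsf p_{(l)}\le l\alpha/(p\sum_{i\le p}i^{-1})$. If there is no such $l$, then $\hat{\mathcal M}=\emptyset$.

## 3 Theoretical Property

We use the following conditions.

**Condition 1.** The vector $(Y,\mathbf X,Z)$ is Gaussian, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$. For every $j$, $1/\kappa\le\operatorname{var}(X_j|Z)\le\operatorname{var}(X_j)\le1$. Moreover, $|\mathcal M|\le p/\sqrt n$.

**Condition 2.** $q\ge(1+\epsilon)n$.

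**Condition 3.** $16\le b\le n$ and $Kb\ge\max(40q,\ n\log p)$.

Condition 1 defines the model. It allows arbitrary dependence among the features and imposes no sparsity on the effects of $Z$. Condition 2 puts no upper limit on $q/n$. Condition 3 describes massive data, with many machines.

**Proposition 1.** *Under Conditions 1–3, Algorithm 1 has budget $b$. There is an event $\mathcal E$, determined by the $W_i$, such that $\Pr(\mathcal E)\ge1-e^{-n/8}$ and*
$$E(v^2\mathbf 1_{\mathcal E})\le\frac CN\Big(\frac nb\Big)^h.$$

Although no machine can adjust for $Z$ on its own, the variance still decreases like $1/K$.

**Theorem 1** (FDR Control). *Suppose that, given $W_1,\dots,W_N$, each $j\notin\mathcal M$ satisfies $X_{ij}=\beta_j^TW_i+\varepsilon_{ij}$ with $\beta_{j1}=0$. Suppose that the errors are conditionally independent over $i$, centered, and sub-Gaussian with variance proxy one. Then Algorithm 1 has $\mathrm{FDR}\le\alpha$. In particular, this holds under Condition 1.*

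Theorem 1 places no restriction on the law of $(Y,Z)$, which may differ across machines. We do not use the knockoff result of Pang and Xia (2024). Its proof needs an unimportant feature to be independent of $(Y,Z)$ given the other features, and this does not follow from $\omega_j=0$.

**Theorem 2** (Sure Screening Property). *Under Conditions 1–3, Algorithm 1 satisfies*
$$\Pr(\mathcal M\subseteq\hat{\mathcal M})\ge1-\frac\alpha p-e^{-n/8}-\frac{C\log p}{N\omega_{\min}^2}\Big(\frac nb\Big)^h .$$

## 4 Optimal Screening under a Communication Budget

Say that a procedure *succeeds at strength $\omega$* if it meets two requirements over the laws in Condition 1. Its FDR is always at most $\alpha$, and $\Pr(\mathcal M\subseteq\hat{\mathcal M})\ge1-\alpha$ whenever $\omega_{\min}\ge\omega$. Let $\omega_*(b)$ be the infimum of the strengths at which some one-shot protocol with budget $b$ succeeds.

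### 4.1 The Minimum Signal Strength

**Theorem 3** (Lower Bound). *Under Conditions 2 and 3, a one-shot protocol with budget $b$ can succeed at strength $\omega$ only if*
$$\omega^2\ge c\,\frac{\log p}{N}\Big(\frac nb\Big)^h.$$
*The same bound holds if each machine instead sends $b$ exact linear combinations of every column $\mathcal X_{kj}$, with coefficients depending on $j$, $\mathcal W_k$ and the public randomness.*

In the hard instance, one feature has conditional mean $\mathcal W_k\beta$, where $\beta$ is aligned with unknown eigenvectors of $\Sigma$. To a single machine, this mean is a small known vector plus noise spread over all $n$ directions. A bit can therefore carry only a limited amount of information about it.

Theorems 1–3 yield the main result.

**Theorem 4** (Optimal Threshold). *Under Conditions 2 and 3,*
$$c\,\frac{\log p}{N}\Big(\frac nb\Big)^{h(q/n,\kappa)}\le\omega_*(b)^2\le C\,\frac{\log p}{N}\Big(\frac nb\Big)^{h(q/n,\kappa)}.$$

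The threshold is a weighted geometric mean of the pooled threshold $(\log p)/N$ and the raw-forwarding threshold $(\log p)/(Kb)$. Numerical integration of (2) gives the following values.

| $q/n$ | $\kappa$ | $h$ |
|---|---|---|
| 2 | 2 | 0.22 |
| 2 | 10 | 0.56 |
| 10 | 10 | 0.74 |

For every fixed $\kappa>1$, the pooled order requires $b\ge cn$. Thus, when $q\asymp n$, the number of statistics sent by ACPS is of the right order for the accuracy it attains. For smaller budgets, Algorithm 1 improves on raw forwarding by the factor $(n/b)^{1-h}$. If $q\ge n^{1+c}$, this factor is bounded by Lemma 1(c), and raw forwarding is already optimal.

### 4.2 Fewer Conditional Variables or a Second Round

**Theorem 5.** *In either of the following cases, four bits per feature and per machine suffice to succeed at strength $C\sqrt{(\log p)/N}$.*

*(a) The protocol is one-shot and $q\le(1-\epsilon)n$.*

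*(b) We have $q\le N/2$, and the center may first broadcast $d$ numbers computed from $W_1,\dots,W_N$.*

*If $\log p\le N$, no procedure succeeds at strength $c\sqrt{(\log p)/N}$, even with all the data.*

Hence a polynomial cost appears when $q$ crosses $n$, and one further round removes it.

## 5 Concluding Remarks

We have determined, up to constants, the trade-off between communication and signal strength for one-shot conditional screening with more conditional variables than local observations.

Several questions remain. First, the results do not cover $q/n\to1$, or fewer machines than Condition 3 requires. Second, the power analysis assumes Gaussian data and known spectral bounds, although FDR control does not. Third, direct evaluation of (3) takes $qn^{O(\log n)}$ operations, once per machine and independently of $p$. We have not optimized this cost or run simulations.

## Appendix: Proofs of Theorems

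We use four standard results.

- **(F1)** (Davidson and Szarek, 2001.) For an $m_1\times m_2$ standard Gaussian matrix with $m_1\le m_2$, each of the events $s_{\min}<\sqrt{m_2}-\sqrt{m_1}-t$ and $s_{\max}>\sqrt{m_2}+\sqrt{m_1}+t$ has probability at most $e^{-t^2/2}$.
- **(F2)** (Talagrand, 1996.) The quadratic Wasserstein distance from a law $\nu$ to $N(0,I)$ is at most $\{2\,\mathrm{KL}(\nu\|N(0,I))\}^{1/2}$.
- **(F3)** (Benjamini and Yekutieli, 2001.) Step 4 of Algorithm 1 has FDR at most $\alpha$ for arbitrarily dependent valid p-values.
- **(F4)** (Fano's inequality.) For disjoint events $E_1,\dots,E_p$ and laws $\mathbb P_0,\dots,\mathbb P_p$,
$$\frac1p\sum_j\mathbb P_j(E_j)\le\frac{\log2+p^{-1}\sum_j\mathrm{KL}(\mathbb P_j\|\mathbb P_0)}{\log p}.$$

Conditions 2 and 3 are in force except in the proofs of Theorems 1 and 5. We extend $\operatorname{Re}\phi$ to the lower half-plane by symmetry.

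**Lemma 1.**

*(a) $\operatorname{Re}\phi(w)$ is less than, equal to, or greater than $D$ according as $|w|$ is less than, equal to, or greater than $R$. It is nonnegative and vanishes exactly on $[0,r]$.*

*(b) For every integer $m\ge0$, $\Psi_m$ extends analytically to $\mathbb C\setminus[\gamma/r,\infty)$, is real on $(-\infty,\gamma/r)$, and satisfies $\sinh(m\operatorname{Re}\phi)\le|\Psi_m|\le\cosh(m\operatorname{Re}\phi)$.*

*(c) $D_1\le C$ and $D-D_1\ge\kappa^{-1/2}\log R\ge c$.*

*(d) $\Psi_m$ has exactly $m$ zeros $t_l$. They are simple and satisfy $\min(t_l,r-t_l)\ge c/m^2$ and $|\Psi_m'(t_l)|\ge cm/\sqrt{t_l(r-t_l)}$.*

*Proof.* By the Schwarz–Christoffel formula, $\phi$ maps the upper half-plane onto a rectangle. Its vertices are $\phi(r)=0$, $\phi(\gamma/r)>0$, $\phi(\infty)$ and $\phi(0)=i\pi$. The inversion $w\mapsto\gamma/\bar w$ exchanges $r$ with $\gamma/r$, and $0$ with $\infty$. It therefore corresponds to reflection in the vertical midline of the rectangle, which proves (a).

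On $(-\infty,\gamma/r)$, $\phi$ takes values in $\mathbb R$, $i\mathbb R$ or $\mathbb R+i\pi$, so $\Psi_m$ is real there. Schwarz reflection gives (b).

On $[0,R]$ we have $1/\kappa\le1-rt/\gamma\le1$. Hence $\kappa^{-1/2}\le c_*\le1$, and (c) follows.

On $(0,r)$, $\Psi_m=\cos(m\operatorname{Im}\phi)$. Here $\operatorname{Im}\phi$ decreases from $\pi$ to $0$, with derivative of exact order $\{t(r-t)\}^{-1/2}$. The zeros are the points where $\operatorname{Im}\phi=(l-\frac12)\pi/m$, which gives (d). ∎

For a power series $F$, write $\|F\|^2=\sum_lF_l^2\gamma^l$. This is the mean of $|F|^2$ on the circle $|w|=R$.

**Lemma 2.** *Assume Condition 1. Let $F$ have degree at most $J+1$, let $|\mathcal S|\in\{n-1,n\}$, and let $u,u'$ be unit vectors. Then*
$$\operatorname{var}(u^T\hat F_{\mathcal S}u')\le C\|F\|^2/d,\qquad E|\hat F_{\mathcal S}u'|^2\le C\|F\|^2 .$$

*Proof.* **Step 1.** We show that, for any $z_0,z_1,\ldots\in[0,r]$, the divided differences of $F$ satisfy
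$$\sum_{j\ge0}\gamma^jF[z_0,\dots,z_j]^2\prod_{l<j}(1-z_l)^2\le C\|F\|^2.\tag{6}$$
For a polynomial $f$ and $z\in[0,r]$, put $f_*=f-f(0)$ and $\partial_zf(w)=\{f(w)-f(z)\}/(w-z)$. If $\mathsf B$ is the backward shift of coefficients, then $\partial_zf=\sum_{i\ge1}z^{i-1}\mathsf B^if$. Thus $\|\partial_zf\|\le\|f_*\|/(R-z)$, and
$$\gamma(1-z)^2\|\partial_zf\|^2\le\frac{R(1-z)}{R-z}\|f_*\|^2\le\{1-z(1-1/R)\}\|f_*\|^2 .$$
Also $|f(z)|\le|f(0)|+\kappa z\|f_*\|$. Together these give
$$f(z)^2\le C\{\|f\|^2-\gamma(1-z)^2\|\partial_zf\|^2\}.$$
Apply this to $f=\partial_{z_{j-1}}\cdots\partial_{z_0}F$ at $z=z_j$, and multiply by $\gamma^j\prod_{l<j}(1-z_l)^2$. The sum over $j$ telescopes, proving (6).

**Step 2.** Work in an eigenbasis of $A$, with eigenvalues $\tau_s\in[0,r]$. Write $W_{is}=\sqrt{1-\tau_s}\,G_{is}$, with independent standard Gaussian $G_{is}$. Expand each factor as $I-W_iW_i^T=A-(W_iW_i^T-\Sigma)$.

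The $j$th divided difference of $w^l$ is the complete homogeneous polynomial of degree $l-j$. Hence $u^T\hat F_{\mathcal S}u'=u^TF(A)u'+\sum_{j\ge1}(-1)^j\Gamma_j$, where
$$\Gamma_j=\frac1{n_j}\sum_{i_1,\dots,i_j\ \text{distinct}}\ \sum_{\mathbf s}B_j(\mathbf s)\,u_{s_0}u'_{s_j}\prod_{l=1}^j\big(G_{i_ls_{l-1}}G_{i_ls_l}-\mathbf 1\{s_{l-1}=s_l\}\big).$$
Here $n_j$ is the number of distinct $j$-tuples in $\mathcal S$, $\mathbf s=(s_0,\dots,s_j)$, and
$$B_j(\mathbf s)=F[\tau_{s_0},\dots,\tau_{s_j}]\prod_{l=1}^j\sqrt{(1-\tau_{s_{l-1}})(1-\tau_{s_l})}.$$
The $\Gamma_j$ are centered and uncorrelated.

Draw $s_0$ and $s_j$ with probabilities $u_s^2$ and $u_s'^2$, and the other indices uniformly, all independently. Denote the resulting mean of $B_j^2$ by $\overline{B_j^2}$. List the nodes as $z_0=\tau_{s_0}$, $z_1=\tau_{s_j}$, followed by the interior ones. They are then an initial segment of one random sequence, and $B_j^2\le\kappa^4F[z_0,\dots,z_j]^2\prod_{l<j}(1-z_l)^2$. By (6),
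$$\sum_j\gamma^j\overline{B_j^2}\le C\|F\|^2,\qquad \gamma^j\max B_j^2\le C\|F\|^2.\tag{7}$$

**Step 3.** View $\mathbf s$ as a path with $j$ edges. By the Gaussian fourth-moment formula, $n_jE\Gamma_j^2$ is a sum over oriented matchings of its edges with those of a second path. Each matched pair of edges forces two equalities of indices, which we call links.

Every interior vertex has two links, and every end vertex has one. The links therefore form two chains and $j-1-e$ cycles, for some $e\ge0$. Summing over indices, a cycle contributes $d$, and a chain contributes at most one by the Cauchy–Schwarz inequality. So the matching contributes at most $d^{j-1-e}\max B_j^2$.

Call an interior vertex of the first path *regular* if it lies on a cycle containing no other vertex of that path. At most $2e$ interior vertices are irregular. At a regular vertex, the oriented match of one incident edge determines that of the other. Choosing the matches of the first edge and of the edges following irregular vertices, we find at most $2j(3j^2)^{2e}$ matchings with a given $e$.

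For $e=0$, only the parallel and the reversed matching occur. Each contributes at most $d^{j-1}\overline{B_j^2}$, the reversed one by Cauchy–Schwarz. Summing over $e$ gives
$$E\Gamma_j^2\le\frac{d^{j-1}}{n_j}\Big(2\overline{B_j^2}+\frac{36j^5}{d}\max B_j^2\Big).$$
Since $j\le J+1=O(\log n)$, we have $d^j/n_j\le2\gamma^j$ and $(J+1)^6\le d$. Now (7) proves the variance bound. For the second bound, sum over an orthonormal basis of vectors $u$, and use $\max_{[0,r]}|F|\le\kappa\|F\|$. ∎

**Proof of Proposition 1.** The choice of $m$ and Lemma 1(c) give
$$e^{mD}\le\sqrt{n/b},\qquad b/n\le\delta^2\le C(b/n)^{1-h}.$$
By Lemma 1, $\|P_\infty\|\le3\delta\sqrt{n/b}/(R-1)$, and $|\Psi_m/\Psi_m(1)|\le2\delta$ on $[0,r]$. On that interval, $|P_\infty-P|\le\kappa r^J\|P_\infty\|\le C\delta$, because $r^J\le1/n$. Therefore
$$\|P\|+\|Q\|\le C\delta\sqrt{n/b},\qquad \max_{[0,r]}|Q|\le C\delta.$$
In (3), $W_i$ is independent of $\hat P_{\mathcal S_k\setminus\{i\}}$. Lemma 2, identity (4) and independence of the machines now yield
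$$E|\mathbf a_k|^2\le C\delta^2/b,\qquad E|\Delta|^2\le|Q(A)e_1|^2+C\|Q\|^2/K\le C\delta^2,$$
where the last step uses $Kb\ge n$.

Condition 3 implies $Kb'\ge Kb/9\ge4d$. By (F1), the event
$$\mathcal E=\{\lambda_{\min}(\mathcal W_*^T\mathcal W_*)\ge Kb'/(16\kappa)\}$$
has probability at least $1-e^{-Kb'/32}\ge1-e^{-n/8}$. On it, $|\mathbf a^*|^2\le C|\Delta|^2/(Kb)$. Hence
$$E(v^2\mathbf 1_{\mathcal E})\le\frac{C\delta^2}{Kb}\le\frac CN\Big(\frac nb\Big)^h.$$

It remains to count bits. Condition 1 gives $|\beta_j|^2\le\kappa$. By (4) and Lemma 2,
$$E|\mathbf a_k^T\mathcal X_{kj}|\le|\beta_{j1}|+E|\beta_j^T\hat Q_{\mathcal S_k}e_1|+E|\mathbf a_k|\le|\beta_{j1}|+C_1\delta$$
for a constant $C_1\ge\sqrt\kappa$. With this choice, $\varsigma\ge\sqrt{\kappa/n}$. The weighted sums thus cost at most $p(2+\sqrt b)+|\mathcal M|\sqrt n\le pb/2$ bits on average. The raw entries cost at most $3pb'\le pb/2$. ∎

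**Proof of Theorems 1 and 2.** Condition on all the $W_i$. By exact balance, $T_j-\beta_{j1}$ equals $\sum_ia_i\varepsilon_{ij}$ plus a weighted sum of rounding errors. Given the data, these errors are independent and centered, and each lies in an interval of length one. Hoeffding's lemma gives
$$\Pr(|T_j-\beta_{j1}|\ge t\mid W_1,\dots,W_N)\le2e^{-t^2/(2v^2)}.\tag{8}$$
The null p-values are therefore valid, and (F3) proves Theorem 1.

Under Condition 1, (8) holds for every $j$. Take $t=v\sqrt{2\log(2p^2/\alpha)}$. With probability at least $1-\alpha/p$, all the errors $|T_j-\beta_{j1}|$ are below $t$. By (1), $|\beta_{j1}|\ge\omega_{\min}/\sqrt\kappa$ on $\mathcal M$. If also $2t\le\omega_{\min}/\sqrt\kappa$, then every $j\in\mathcal M$ has $\mathsf p_j\le\alpha/p^2$ and is selected. Proposition 1 and Markov's inequality bound the probability that $2t>\omega_{\min}/\sqrt\kappa$, which proves Theorem 2. ∎

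The lower bound needs three more lemmas. Put
$$\eta=n^{-1/4},\qquad L=L_0+\Big\lceil\frac{\log(n/b)}{2D}\Big\rceil,\qquad\lambda(w)=\frac{(1-w)(\gamma-w)}{w},$$
where $L_0$ is a large constant. Then $L\le C\log n$. Let $t_1,\dots,t_L$ be the zeros of $\Psi_L$, and put $\lambda_l=\lambda(t_l)$. Since $t_l\le r$,
$$\lambda_l\ge\gamma/(\kappa^2t_l).\tag{9}$$

**Lemma 3.** *There are real numbers $\nu_0,\dots,\nu_L$ such that $f(s)=\nu_0+\sum_{l=1}^L\nu_l\lambda_l/(\lambda_l+s)$ has the following properties.*

*(a) $f(0)^2\ge c(b/n)^{1-h}$.*

*(b) $f(s)^2\le Cb/n$ whenever $|\sqrt s-R|\le1+\eta$.*

*(c) $|\nu_0|\le C$, and $\nu_l^2\le C(r-t_l)/(t_lL^2)$ for $l\ge1$.*

*Proof.* Let $\varrho_l=1/\Psi_L'(t_l)$ and $g(w)=\sum_l\varrho_l/(w-t_l)$. Then $1/\Psi_L-g$ is analytic in $|w|<\gamma/r$. Apply Cauchy's formula on the circle of radius $R/\sqrt r$. The contribution of $g$ is zero, since $g$ is analytic outside this circle and vanishes at infinity. Lemma 1 therefore gives
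$$|1/\Psi_L(w)-g(w)|\le Ce^{-LD}\qquad(|w|\le R).$$
It follows that $|g|\le Ce^{-LD}$ on $|w|=R$, and hence on $|w|\ge R$ by the maximum principle.

Direct calculation gives the identity
$$\frac1{w-t}+\frac1{\gamma/w-t}=-\frac1t+\frac{\gamma-t^2}{t^2\{\lambda(t)-\lambda(w)\}}.$$
Choose $\nu_0=g(0)$ and $\nu_l=\varrho_l(\gamma-t_l^2)/(t_l^2\lambda_l)$. Then
$$f(-\lambda(w))=g(w)+g(\gamma/w)=1/\Psi_L(w)+O(e^{-LD})\qquad(0<|w|\le R).\tag{10}$$
Part (c) follows from $|\Psi_L(0)|=1$, Lemma 1(d) and (9). At $w=1$, (10) gives $f(0)\ge e^{-LD_1}-Ce^{-LD}\ge e^{-LD_1}/2$ once $L_0$ is large. This proves (a).

Every $s$ in (b) satisfies $|s-1-\gamma|\le2R(1+3\eta)$. Since $-\lambda(w)=1+\gamma-w-\gamma/w$, we can write $s=-\lambda(w)$, where either $|w|=R$, or $w=\pm Re^{-z}$ with $0\le z\le\sqrt{6\eta}$. On these two segments, $|w|\ge1$ and $|w\phi'(w)|\le\kappa$. Thus $\operatorname{Re}\phi(w)\ge D-\kappa\sqrt{6\eta}$. As $L\sqrt\eta\to0$, (10) gives $|f(s)|\le Ce^{-LD}$, which proves (b). ∎

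We now construct the prior. Define $x\in\mathbb R^L$ by $x_l=\{(\kappa-1)(r-t_l)/(8L)\}^{1/2}$, and put $\Lambda=\operatorname{diag}(\lambda_l)$. For $V\in\mathbb R^{q\times L}$, set
$$U=\begin{pmatrix}x^T\\V\end{pmatrix},\qquad\Sigma_V=(I+UU^T)^{-1}.$$
Give $V$ the law $\Pi$ with density proportional to
$$\det(I+U^TU)^{-n/2}\exp\{-\tfrac n2\operatorname{tr}(\Lambda V^TV)\}.\tag{11}$$
The determinant is chosen to cancel the normalizing constant in one machine's likelihood. Let $\mathcal G=\{U^TU\preceq(\kappa-1)I\}$. On $\mathcal G$, the eigenvalues of $\Sigma_V$ lie in $[1/\kappa,1]$.

**Lemma 4.** $\Pi(\mathcal G^c)\le n^{-10}$.

*Proof.* Passing from $V$ to $G=V^TV$ multiplies the density by a constant times $(\det G)^{(q-L-1)/2}$. This is the usual Wishart change of variables (Anderson, 2003). So $G$ has density proportional to $e^{-\psi}$, where
$$2\psi(G)=-k\log\det G+n\{\log\det(I+xx^T+G)-\log\det G\}+n\operatorname{tr}(\Lambda G)$$
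and $k=q-n-L-1\ge\epsilon n/2$.

The term in braces is convex. Indeed, with $B=I+xx^T+G\succeq G$, its second derivative in a symmetric direction $E$ is $\operatorname{tr}\{(G^{-1}E)^2\}-\operatorname{tr}\{(B^{-1}E)^2\}\ge0$. Thus $\psi$ is convex. It tends to infinity at the boundary of the cone and at infinity, so it has an interior minimizer $G_*$. With $H_*=xx^T+G_*$, stationarity reads
$$(q-L-1)G_*^{-1}=n\{\Lambda+(I+H_*)^{-1}\}.$$

Let $z$ be the largest eigenvalue of $H_*$. We claim that $z\le(\kappa-1)/(1+\eta)$. Suppose not. Then
$$\frac{G_*}{z}\preceq\operatorname{diag}\frac{\gamma}{z\lambda_l+z/(1+z)}\preceq\operatorname{diag}\frac{(1+\eta)\gamma}{(\kappa-1)\lambda_l+r}.$$
We have $(\kappa-1)\lambda(r)+r=\gamma$ and
$$(\kappa-1)\{\lambda_l-\lambda(r)\}=(\kappa-1)(r-t_l)\frac{\gamma-rt_l}{rt_l}\ge\gamma(r-t_l).$$
Also $\eta\le(r-t_l)/2$ by Lemma 1(d). Hence $G_*/z\preceq I-E_0$, where $E_0=\operatorname{diag}\{(r-t_l)/4\}$. But $x^TE_0^{-1}x=(\kappa-1)/2<z$, so $xx^T/z\prec E_0$. Adding the two bounds gives $H_*\prec zI$, a contradiction.

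By the claim, $\mathcal G$ holds whenever $G\preceq(1+\eta)G_*$. If this last inequality fails, convexity gives
$$\psi(G)-\psi(G_*)\ge\tfrac k2\{\operatorname{tr}(G_*^{-1}G)-L-\log\det(G_*^{-1}G)\}\ge k\eta^2/8.$$
Convexity also gives $\{\psi(G)-\psi(G_*)\}/2\ge\psi((G+G_*)/2)-\psi(G_*)$. A change of variables then shows that $E\exp[\{\psi(G)-\psi(G_*)\}/2]\le2^{L^2}$. By Markov's inequality, $\Pi(\mathcal G^c)\le2^{L^2}e^{-k\eta^2/16}\le n^{-10}$. ∎

The next lemma adapts the chi-square contraction method, as used by Acharya et al. (2022), to a random shift.

**Lemma 5.** *Under $P_0$, let $\mathcal X_1,\dots,\mathcal X_p$ be independent $N(0,I_n)$ vectors. Under $P_{j,\mu}$, shift $\mathcal X_j$ by $\mu$. Let $M$ be a randomized function of these vectors, with entropy $\mathsf H$ under $P_0$. Suppose $\mu=\bar\mu+\zeta$, where $|\bar\mu|\le1$ and $\zeta$ is centered Gaussian with covariance at most $\sigma^2I$. If $n\sigma^2\le1/32$, then*
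$$\frac1p\sum_jE_\mu\mathrm{KL}(P^M_{j,\mu}\|P_0^M)\le C\{|\bar\mu|^2+\sigma^2(1+\mathsf H/p)\}.$$

*Proof.* Put $\ell_\mu(z)=\exp(\mu^Tz-|\mu|^2/2)$. The likelihood ratio of $M$ is $E_0\{\ell_\mu(\mathcal X_j)|M\}$. Since KL is at most the chi-square divergence,
$$\mathrm{KL}(P^M_{j,\mu}\|P_0^M)\le2E_0(\ell_\mu-\ell_\zeta)^2+2E_0[E_0\{\ell_\zeta(\mathcal X_j)|M\}-1]^2.\tag{12}$$
For $\mu_t=\zeta+t\bar\mu$ and $0\le t\le1$,
$$E_0(\partial_t\ell_{\mu_t})^2=e^{|\mu_t|^2}\{|\bar\mu|^2+(\bar\mu^T\mu_t)^2\}\le|\bar\mu|^2e^{4+4|\zeta|^2}.$$
As $Ee^{4|\zeta|^2}\le(1-8\sigma^2)^{-n/2}\le C$, the first term of (12) has mean at most $C|\bar\mu|^2$.

For the second term, regard $\Phi(z)=(\zeta\mapsto\ell_\zeta(z))$ as a map into $L^2$ of the law of $\zeta$, with norm $\|\cdot\|_2$. By Cauchy–Schwarz, its derivative in any unit direction has squared norm at most $\sqrt3\sigma^2e^{4\sigma^2|z|^2}$.

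Let $\Phi_0$ be $\Phi$ composed with the projection onto the ball of radius $\sqrt n$. Then $\Phi_0$ is $C\sigma$-Lipschitz, and
$$E_0\|\Phi-\Phi_0\|_2^2\le\sqrt3\sigma^2E_0\{(|\mathcal X_j|-\sqrt n)_+^2e^{4\sigma^2|\mathcal X_j|^2}\}\le C\sigma^2.$$
The last step uses Cauchy–Schwarz and Gaussian concentration of the norm. Applying (F2) to the conditional law of $\mathcal X_j$ given $M$ yields
$$E_0\|E_0\{\Phi_0(\mathcal X_j)|M\}-E_0\Phi_0\|_2^2\le C\sigma^2I(\mathcal X_j;M).$$
Since $E_0\Phi=1$, the second term of (12) has mean at most $C\sigma^2\{1+I(\mathcal X_j;M)\}$. Finally, independence gives $\sum_jI(\mathcal X_j;M)\le\mathsf H$. ∎

**Proof of Theorem 3.** **Step 1: the hypotheses.** Put $y_l=\nu_l/x_l$ and
$$\beta=\theta(\nu_0e_1+Uy),\qquad\theta^2=c_1\frac{\log p}{Kb}\le\frac{c_1}{n},$$
where $c_1$ is a small constant to be chosen. The first coordinate of $\beta$ is $\theta f(0)$. By Lemma 3(c), $y_l^2\le C/(t_lL)$. By Lemma 1(d), it follows that $|\beta|^2\le C\theta^2L^2\le\kappa-1$ on $\mathcal G$.

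Draw $V$ from $\Pi(\cdot|\mathcal G)$ and let $W\sim N(0,\Sigma_V)$. Under hypothesis $j\in\{0,1,\dots,p\}$, set
$$X_i=\kappa^{-1/2}(\mathbf 1\{i=j\}\beta^TW+\xi_i),\qquad i=1,\dots,p,$$
with independent standard Gaussian $\xi_i$. For every $V\in\mathcal G$, these laws satisfy Condition 1. For $j\ge1$ we have $\mathcal M=\{j\}$, and (1) and Lemma 3(a) give
$$\omega_j^2\ge\frac{\theta^2f(0)^2}{\kappa^2}\ge c\,c_1\frac{\log p}{N}\Big(\frac nb\Big)^h.\tag{13}$$
We drop the factor $\kappa^{-1/2}$ below, since it changes no divergence.

Let $\mathbb P_j$ be the joint law of $V$, all the $W_i$, the public randomness and the messages. Given the first three, the messages are independent. Hence $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)$ is a sum over machines of expected conditional divergences. We show that each machine contributes at most $C\theta^2b$, on average over $j$.

**Step 2: one machine's posterior.** Work under the unconditioned prior $\Pi$. Write the machine's matrix as $\mathcal W=(\mathcal Y,\mathcal Z)$, and put $S=\mathcal Z\mathcal Z^T/n$. By (11), the posterior density of the columns $V_l$ given $\mathcal W$ is proportional to
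$$\prod_l\exp\{-\tfrac12n\lambda_l|V_l|^2-\tfrac12|x_l\mathcal Y+\mathcal ZV_l|^2\}.$$
The vectors $x_l\mathcal Y+\mathcal ZV_l$ are therefore conditionally independent and Gaussian. Their means are $x_l\lambda_l(\lambda_lI+S)^{-1}\mathcal Y$, and their covariances are $S(\lambda_lI+S)^{-1}$. So $\mu=\mathcal W\beta$ is conditionally Gaussian, with
$$\bar\mu=\theta f(S)\mathcal Y,\qquad\operatorname{cov}(\mu|\mathcal W)=\theta^2\sum_ly_l^2S(\lambda_lI+S)^{-1}.\tag{14}$$

Call $\mathcal W$ *typical* if $\Pi(\mathcal G|\mathcal W)\ge1/2$, $|\mathcal Y|^2\le2n$, and every eigenvalue $s$ of $S$ satisfies $|\sqrt s-R|\le1+\eta$.

For every $V$, the matrix $I-\Sigma_V$ is positive semidefinite with rank at most $L$. Thus $\mathcal Z\mathcal Z^T$ lies between the Gram matrices of standard Gaussian matrices of sizes $n\times(q-L)$ and $n\times q$. By (F1), a chi-square tail bound and Lemma 4, $\mathcal W$ is atypical with probability at most $n^{-8}$.

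For typical $\mathcal W$ we have $S\preceq9\gamma I$. Then (14), (9) and Lemma 3 give
$$|\bar\mu|^2\le C\theta^2b,\qquad\operatorname{cov}(\mu|\mathcal W)\preceq C\theta^2\Big(\sum_ly_l^2t_l\Big)I\preceq C\theta^2I.\tag{15}$$

**Step 3: one machine's information.** For small $c_1$, (15) lets us apply Lemma 5 conditionally on a typical $\mathcal W$ and on the public randomness. Let $\mathsf H$ be the conditional entropy of the message under hypothesis $0$. It does not depend on $V$, and it is at most the conditional expected length. The budget holds for each $V\in\mathcal G$, so
$$E_\Pi(\mathsf H\,\mathbf 1_{\rm typical})\le2E_\Pi(\mathsf H\,\mathbf 1_{\mathcal G})\le2pb.$$
Typical matrices therefore contribute at most $C\theta^2b$ to the average divergence.

For atypical matrices and $V\in\mathcal G$, data processing bounds the divergence by $|\mathcal W\beta|^2/2$. By Cauchy–Schwarz, their contribution is at most $Cn^{-4}n\theta^2L^2\le\theta^2$. Since divergences are nonnegative, passing to $\Pi(\cdot|\mathcal G)$ multiplies the sum of these bounds by at most $1/\Pi(\mathcal G)\le2$.

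If the machine sends $b$ linear combinations instead, the conditional divergence is half the squared norm of the projection of $\mu$ onto their span. For typical $\mathcal W$, (15) bounds its mean by $C\theta^2b$, so the same conclusion holds.

**Step 4: conclusion.** Summing over machines and taking $c_1$ small gives
$$\frac1p\sum_j\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le CKb\theta^2\le\frac{\log p}{16}.$$
Suppose a protocol succeeds at the strength given by (13). When $\mathcal M=\{j\}$, any false discovery makes the false discovery proportion at least $1/2$. Hence $\mathbb P_j(\hat{\mathcal M}=\{j\})\ge1-3\alpha\ge1/4$ for every $j\ge1$. This contradicts (F4) for $p\ge2^8$. ∎

**Proof of Theorem 4.** The lower bound is Theorem 3. Proposition 1 and Theorems 1 and 2 give the upper bound, with $C$ and $n_0$ large enough that the failure probability in Theorem 2 is at most $\alpha$. ∎

**Proof of Theorem 5.** In both cases we run Algorithm 1 with no raw rows and with $\mathbf a^*=0$. We choose weights satisfying
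$$\frac1K\sum_k\mathcal W_k^T\mathbf a_k=e_1,\qquad E|\mathbf a_k|^2\le\frac Cn,\qquad E|\mathbf a_k^T\mathcal X_{kj}|\le C(n^{-1/2}+\mathbf 1\{j\in\mathcal M\}).\tag{16}$$
With $\varsigma=C/\sqrt n$, the expected length is then at most $3p+|\mathcal M|\sqrt n\le4p$, and $Ev^2\le C/N$. The proof of Theorems 1 and 2 applies unchanged.

In case (a), take $\mathbf a_k=\mathcal W_k(\mathcal W_k^T\mathcal W_k)^{-1}e_1$. Then $\mathcal W_k^T\mathbf a_k=e_1$ and $E|\mathbf a_k|^2=(\Sigma^{-1})_{11}/(n-d-1)$, which gives (16).

In case (b), the center broadcasts $g=(\sum_iW_iW_i^T)^{-1}e_1$, and machine $k$ takes $\mathbf a_k=K\mathcal W_kg$. The stacked weights equal $K\tilde Y/|\tilde Y|^2$, where $\tilde Y$ is the pooled residual of $Y$ on $Z$. Given all the $Z_i$, this residual is isotropic Gaussian in a space of dimension $N-q$, with variance at least $1/\kappa$. Therefore
$$E(\mathbf a_k\mathbf a_k^T|Z_1,\dots,Z_N)\preceq Cn^{-2}I.$$
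For $j\notin\mathcal M$, $X_j$ is independent of $Y$ given $Z$, so $E(\mathbf a_k^T\mathcal X_{kj})^2\le C/n$. For $j\in\mathcal M$, the bound in (16) follows from Cauchy–Schwarz.

For the last assertion, use the hypotheses in the proof of Theorem 3 with $\Sigma=I$ and $\beta=\theta e_1$. The divergence of the full data is $N\theta^2/2$. Step 4 of that proof applies when $\theta^2$ is a small multiple of $(\log p)/N$. ∎
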